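# Compatibility and sharp conversion of $L^\infty$- and $L^2$-sensitivity curves for observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity to unmeasured confounding can be reported through a worst-case ($L^\infty$) curve or an average-case ($L^2$) curve. We determine which pairs of curves can come from the same study. Each curve is exactly the curve of a study without covariates, but the two analyses generally require different outcome distributions. A pair is attainable if and only if these distributions are in convex order and share their left endpoint. The reason is that the curves record the column sums and the row sums of one random Young diagram. This yields optimal conversions between the curves. We also show that the distribution behind the $L^2$-curve is always conservative for an average $f$-divergence model if and only if $f'''\ge0$. Finally, $L^p$-curves always have covariate-free representatives exactly when $2\le p\le\infty$.

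## 1 Introduction

Causal conclusions from observational data usually rest on the absence of unmeasured confounders, which the data cannot confirm. Since Cornfield et al. [1959], researchers have therefore reported how much confounding would overturn a conclusion. The answer depends on how confounding is measured.

The marginal sensitivity model (MSM) of Tan [2006] confines a treatment odds ratio to $[\Gamma^{-1},\Gamma]$ for every unit. Zhao et al. [2019] developed inference for this model. Dorn and Guo [2023] found its sharp bounds, and Dorn et al. [2021] expressed them through the conditional value at risk. A second group of models limits confounding on average [Jin et al., 2022; Huang and Pimentel, 2022; Ishikawa et al., 2023]. Among these, Zhang and Zhao [2022, 2026] constrain the second moment of the propensity score ratio. They solve the resulting program in closed form and plot its sensitivity curve next to that of the MSM.

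These plots raise a question: *which pairs of $L^\infty$- and $L^2$-curves are possible?* The comparisons we know of rely on examples or on inclusions between models. Jin et al. [2022, Remark 1] place the MSM inside a divergence ball. Olivas-Martinez and Tchetgen Tchetgen [2026, Appendix A.2] give an example in which average-case calibration does not narrow the bounds. Sharp inequalities between divergences [Guntuboyina et al., 2014] also yield inclusions. An inclusion uses only one point of a reported curve and does not describe the attainable pairs.

Section 2 answers the question. We attach a representative outcome distribution to each curve and characterize the attainable pairs in Theorem 1. It follows that an $L^2$-curve can certify robustness in the $L^\infty$ sense. An $L^\infty$-curve can establish fragility in the $L^2$ sense, but it certifies no robustness beyond the no-assumption bound.

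Section 3 turns to other models. The $L^2$-curve determines the sharp bound when the odds ratio has a covariate-dependent upper limit with a given mean. Theorem 2 identifies the divergences for which it converts into an upper or a lower bound on the bias. Theorem 3 shows that $p=2$ and $p=\infty$ are the endpoints of the range in which representative distributions exist. Section 4 gives two examples, and the proofs are in the appendices.

Our main tool comes from tomography. Lorentz [1949] characterized the cross-section functions of a plane set of finite area. Gutmann et al. [1991] showed that compatible monotone marginals on a square admit a monotone density; see Yang and Yang [2025] for economic applications. Once our problem is translated, its finite-area case is essentially their theorem. Outcomes that are unbounded below give infinite area, so we give a direct construction that borrows the tangent-line idea of Chacon and Walsh [1976]. To our knowledge, the translation and the three theorems on sensitivity curves are new.

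### 1.1 Preliminary: assumption & notation

A *study* is a distribution of covariates $X\in\mathbb R^d$, a treatment $Z\in\{0,1\}$ and an outcome $Y$. Let $e(X)=\mathbb P\{Z=1\mid X\}$.

**Assumption 1.** (i) $\mathbb E[Y^2]<\infty$. (ii) $\rho\le e(X)\le1-\rho$ for some $\rho>0$. (iii) $Y=Y(Z)$.

We focus on $\mathbb E[Y(1)]$. Write $\mu(X)=\mathbb E[Y\mid X,Z=1]$, $\bar\mu=\mathbb E[\mu(X)]$, $w=1-e$ and $\kappa=\mathbb E[w^2(X)]$. The propensity score ratio $h=e(X)/\mathbb P\{Z=1\mid X,Y(1)\}$ equals $e+wL$. Here the odds ratio $L\ge0$ has mean one given $X$ and $Z=1$.

Under $\tilde{\mathbb P}$, draw $X$ from its law reweighted by $w^2/\kappa$, then draw $Y$ from its law given $X$ and $Z=1$. Define
$$R=\kappa\{Y-\mu(X)\}/w(X),$$
and let $F_X$ be the law of $R$ given $X$. The confounding bias and the average sensitivity value become
$$\bar\mu-\mathbb E[Y(1)]=-\tilde{\mathbb E}[LR],\qquad \mathbb E\{\mathbb E[h^2\mid X,Z=1]\}=1+\kappa\,\tilde{\mathbb E}[(L-1)^2].\tag{1}$$

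A *divergence* is a continuous $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$ that is $C^3$ with $f''>0$ on $(0,\infty)$. Its sensitivity curve is
$$B_f(\delta)=\sup\{-\tilde{\mathbb E}[LR]:\ L\ge0,\ \tilde{\mathbb E}[L\mid X]=1,\ \tilde{\mathbb E}[f(L)]\le\delta\},\qquad\delta>0,$$
where $LR$ is required to be integrable. We write $B_2$ when $f(l)=(l-1)^2$.

A study is *homogeneous* if $F_X\equiv F$, as happens without covariates. We then write $B_f(\delta;F)$, and likewise for other curves. Finally, $\mathcal M$ is the set of integrable mean-zero laws, $Q_F$ is the quantile function of $F$, and $\le_{\rm cx}$ is the convex order.

## 2 Representative outcome distributions

For $R\sim F\in\mathcal M$ and $t>0$, let $H_F(t)$ be the unique root $\xi$ of $\mathbb E(\xi-R)_+=t$. Define
$$K_F(v)=-(1+v)\int_0^{1/(1+v)}Q_F(u)\,du\quad(v\ge0),\qquad G_F(t)=t-H_F(t).$$
By the Neyman–Pearson lemma, $K_F(v)$ is the largest bias under $0\le L\le1+v$. The root $H_F$ is the threshold in the $L^2$ solution of Zhang and Zhao [2022].

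**Lemma 1.**

(i) The map $F\mapsto K_F$ is a bijection from $\mathcal M$ onto the continuous, concave, nondecreasing functions with $K(0)=0$ and $K(v)=o(v)$ as $v\to\infty$. The support of $F$ has endpoints $-K_F(\infty)$ and $K_F'(0+)$. Moreover, $F\le_{\rm cx}\bar F$ if and only if $K_F\le K_{\bar F}$.

(ii) The map $F\mapsto G_F$ is a bijection onto the finite, convex, nonincreasing functions on $(0,\infty)$ that vanish at infinity, and
$$G_F(t)=\max_{v\ge0}\{K_F(v)-tv\},\qquad K_F(v)=\inf_{t>0}\{G_F(t)+tv\}.\tag{2}$$

(iii) $\operatorname{Var}(F)=2\int_0^\infty G_F(t)\,dt$.

Define the *diagram* of $F$ by
$$D_F=\{(v,t)\in(0,\infty)^2:\ t<K_F'(v+)\}.$$
This is a continuous Young diagram: it is closed under decreasing either coordinate. By (2), **$K_F(v)$ is the area of $D_F$ to the left of $v$, and $G_F(t)$ is its area above $t$.** By Lemma 1, any Young diagram for which all these areas are finite equals a unique $D_F$ up to a null set.

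### 2.1 $L^\infty$-analysis

Let $[\bar\mu-B^-(\Gamma),\bar\mu+B^+(\Gamma)]$ be the sharp interval under $\Gamma^{-1}\le L\le\Gamma$. We call $(B^-,B^+)$ the $L^\infty$-curve. Let $F_\infty$ have quantile function $\tilde{\mathbb E}[Q_{F_X}]$. It is the Wasserstein barycenter of the laws $F_X$ [Agueh and Carlier, 2011], and
$$K_\infty:=K_{F_\infty}=\tilde{\mathbb E}[K_{F_X}].$$

Dorn and Guo [2023] show that the optimal $L$ switches between $\Gamma$ and $\Gamma^{-1}$ at the conditional quantile of level $1/(1+\Gamma)$ or $\Gamma/(1+\Gamma)$. In our notation their bounds read
$$B^-(\Gamma)=(1-\Gamma^{-1})K_\infty(\Gamma),\qquad B^+(\Gamma)=(\Gamma-1)K_\infty(\Gamma^{-1}).\tag{3}$$
Thus the $L^\infty$-curve and $F_\infty$ determine each other. They record the *mean column heights* of the random diagram $D_{F_X}$.

### 2.2 $L^2$-analysis

For $\lambda>0$, minimize $\mathbb E[h^2/2+\lambda hY\mid X,Z=1]$ over $h\ge e(X)$ with conditional mean one. For each $X$, this is a monotone mean–variance problem [Maccheroni et al., 2009]. Let $\psi_1(\lambda)$ be the resulting average sensitivity value and $\psi_2(\lambda)$ the lower bound on $\mathbb E[Y(1)]$. By (1),
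$$\psi_2=\bar\mu-B_2\{(\psi_1-1)/\kappa\},$$
so we call $B_2$ the $L^2$-curve.

Set $G_2=\tilde{\mathbb E}[G_{F_X}]$. Lemma 1(iii) gives $G_2(t)\le\tilde{\mathbb E}[R^2]/(2t)$. Hence $G_2=G_{F_2}$ for a unique $F_2\in\mathcal M$, and $\operatorname{Var}(F_2)=\tilde{\mathbb E}[R^2]$. Write $K_2=K_{F_2}$.

**Proposition 1.** The law $F_2$ is the unique finite-variance law in $\mathcal M$ with $B_2(\cdot)=B_2(\cdot\,;F_2)$. It can be read from the reported curve through
$$G_2(\kappa/\lambda)=\bar\mu-\psi_2(\lambda)-\{\psi_1(\lambda)-1\}/\lambda.\tag{4}$$

The $L^2$-curve therefore records the *mean row lengths* of the same random diagram.

### 2.3 Comparison: $L^\infty$-curves vs. $L^2$-curves

**Theorem 1.** In every study,

(a) $F_\infty\le_{\rm cx}F_2$, and

(b) the supports of $F_\infty$ and $F_2$ have the same left endpoint, possibly $-\infty$.

Conversely, any two finite-variance laws in $\mathcal M$ satisfying (a) and (b) are the representatives of one study. This study can have any prescribed square-integrable $\mu$ and any prescribed law of $(X,Z)$ with overlap and atomless $X$.

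By (2)–(4), condition (a) says exactly that, for all $\Gamma>1$ and $\lambda>0$,
$$\begin{aligned}
\frac{\Gamma B^-(\Gamma)}{\Gamma-1}&\le\bar\mu-\psi_2(\lambda)+\frac{\kappa\Gamma+1-\psi_1(\lambda)}{\lambda},\\
\frac{B^+(\Gamma)}{\Gamma-1}&\le\bar\mu-\psi_2(\lambda)+\frac{\kappa/\Gamma+1-\psi_1(\lambda)}{\lambda}.
\end{aligned}\tag{5}$$
These inequalities involve only the reported curves and the scalar $\kappa$. Condition (b) says that both curves tend to the same no-assumption bias $K_\infty(\infty)$.

**Corollary 1.**

(i) For all $\delta$ and $\Gamma$,
$$B_2(\delta)\ge B_2(\delta;F_\infty),\qquad B^\pm(\Gamma)\le B^\pm(\Gamma;F_2).$$
Homogeneous studies attain these bounds at all parameter values, so neither conversion can be improved.

(ii) The representatives coincide only for homogeneous studies, because
$$\operatorname{Var}(F_2)-\operatorname{Var}(F_\infty)=\tilde{\mathbb E}\int_0^1\{Q_{F_X}(u)-Q_{F_\infty}(u)\}^2du.$$

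(iii) Among studies with a given $L^\infty$-curve, the supremum of $B_2(\delta)$ is $K_\infty(\infty)$ for every $\delta>0$. Among studies with a given $L^2$-curve, the infimum of $B^\pm(\Gamma)$ is zero.

**Model inclusion.** The MSM implies $\tilde{\mathbb E}(L-1)^2\le\delta_\Gamma:=(\Gamma-1)^2/\Gamma$, which gives $B_2(\delta_\Gamma)\ge B^-(\Gamma)$. Corollary 1(i) strictly improves this whenever $F_\infty$ has more than two support points; see Appendix C.

**The relaxed constraint.** We use the exact constraint $h\ge e(X)$ of Zhang and Zhao [2026]. Their first version uses $h\ge0$. For that program, our statements about $F_2$ alone hold with $w\equiv1$ and $L=h$. With $K_\infty$ still given by (3), the proof of (a) yields $K_\infty\le(1-\rho)K_2$. For outcomes unbounded below this is again the only constraint linking the curves, as the construction with $e\equiv\rho$ shows.

**The average treatment effect.** Suppose the second moments of the two arms are pooled with weights $\omega_1,\omega_0>0$. Put $w_1=1-e$, $w_0=e$ and $\kappa=\sum_z\omega_z\mathbb E[w_z^2]$. Give the stratum $(X,z)$ weight $\omega_zw_z^2/\kappa$ and residual
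$$R=(2z-1)\kappa\{Y-\mathbb E[Y\mid X,Z=z]\}/(\omega_zw_z).$$
The bias is again $-\tilde{\mathbb E}[LR]$, and the pooled variance of the ratios is $\kappa\tilde{\mathbb E}(L-1)^2$. All our results then apply to the optimal curve for this budget.

## 3 Conversion to other sensitivity models

### 3.1 Conversion: covariate-dependent $\Gamma$

For matched studies, Hasegawa and Small [2017] and Fogarty and Hasegawa [2019] let the sensitivity parameter vary while controlling an average. The $L^2$-curve already contains an exact analysis of this kind.

**Proposition 2.** Let $\bar\Gamma>1$. Suppose that $L\le\Gamma(X)$ for an unknown function with $\tilde{\mathbb E}[\Gamma(X)]\le\bar\Gamma$. The sharp lower bound on $\mathbb E[Y(1)]$ is
$$\bar\mu-K_2(\bar\Gamma-1)=\sup_{\lambda>0}\Big\{\psi_2(\lambda)+\frac{\psi_1(\lambda)-1-\kappa(\bar\Gamma-1)}{\lambda}\Big\}.$$

As $\bar\Gamma$ varies, these bounds also determine the $L^2$-curve. They remain valid if we add the restriction $L\ge1/\Gamma(X)$.

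### 3.2 Conversion: average divergences

Let $B_2^+$ be the largest upward bias in $L^2$-analysis, obtained by replacing $R$ with $-R$. The lower $L^2$-curve controls it too.

**Proposition 3.** $B_2^+(\delta)\le B_2^+(\delta;F_2)$ for all $\delta>0$.

It is tempting to substitute $F_2$ for the study in any sensitivity analysis. The next theorem says when this is safe.

**Theorem 2.** Let $f$ be a divergence.

(i) $B_f\ge B_f(\cdot\,;F_\infty)$ in every study.

(ii) $B_f\le B_f(\cdot\,;F_2)$ in every study if and only if $f'''\ge0$.

(iii) $B_f\ge B_f(\cdot\,;F_2)$ in every study if and only if $f'''\le0$.

Each inequality is attained by homogeneous studies, so it is optimal given the curve it uses. For the Kullback–Leibler and Hellinger divergences, $f'''<0$, and $F_2$ gives a lower bound on the bias. For $L^p$-analysis, take $f_p(l)=\{l^p-1-p(l-1)\}/p$. The two reported curves then bracket every analysis between them:
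$$B_{f_p}(\delta;F_\infty)\le B_{f_p}(\delta)\le B_{f_p}(\delta;F_2),\qquad 2\le p<\infty.$$
The same range of exponents has an intrinsic description.

**Theorem 3.** Let $1<p<\infty$. Every study admits a law $F_p\in\mathcal M$ with $B_{f_p}=B_{f_p}(\cdot\,;F_p)$ if and only if $p\ge2$.

For $2\le p\le\infty$, a lower $L^p$-curve alone can therefore never reveal that a study is heterogeneous. For $p<2$ it can. By Corollary 1(ii), the $L^\infty$- and $L^2$-curves together always do.

### 3.3 Simultaneous confidence bands

The right side of (4) is linear in $\bar\mu$, $\psi_1$ and $\psi_2$. A joint band for these parameters, such as one built by the multiplier bootstrap in Zhang and Zhao [2026], therefore bounds it.

Suppose that, with probability at least $1-\alpha$, we have $\kappa\le\hat\kappa$ and the right side of (4) is at most $\hat G(\lambda)$ for all $\lambda$ in a set $\mathcal D$. On that event,
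$$K_\infty(v)\le K_2(v)\le\inf_{\lambda\in\mathcal D}\{\hat G(\lambda)+\hat\kappa v/\lambda\}\qquad\text{for all }v\ge0.$$
Through (3) and Proposition 2, this gives simultaneous bounds on the bias for all $\Gamma$ and $\bar\Gamma$. No quantile regression or further multiplicity correction is needed.

## 4 Numerical examples

**Two strata.** Let $R=\pm1$ in one stratum and $R=\pm3$ in another, with strata and signs equally likely under $\tilde{\mathbb P}$. The diagrams are rectangles of width 1 and heights 1 and 3. Averaging their columns and their rows gives, respectively,
$$F_\infty=\tfrac12\delta_{-2}+\tfrac12\delta_2,\qquad F_2=\tfrac12\delta_{-2}+\tfrac16\delta_0+\tfrac13\delta_3,$$
where $\delta_x$ is a point mass. The left endpoints agree and the variances are 4 and 5. The law $F_2$ is skewed although both strata are symmetric.

**A Gaussian curve.** Suppose $F_\infty$ is Gaussian and an effect is first explained away at $\Gamma$. Let $\delta^*$ be the value of $(\psi_1-1)/\kappa$ needed to explain it away in $L^2$-analysis. In standard deviation units the effect is
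$$b=(\Gamma-\Gamma^{-1})\,\varphi[\Phi^{-1}\{1/(1+\Gamma)\}].$$
Let $\xi$ solve $\xi+\varphi(\xi)/\Phi(\xi)=1/b$. Corollary 1 gives $\delta^*\le b(\xi+b)/\Phi(\xi)-1$.

| $\Gamma$ | 2 | 4 | 7 |
|---|---|---|---|
| Upper bound on $\delta^*$ from model inclusion | 0.50 | 2.25 | 5.14 |
| Sharp upper bound on $\delta^*$ | 0.30 | 1.32 | 3.09 |

By the construction in Appendix C, every smaller positive value of $\delta^*$ also occurs with the same $L^\infty$-curve.

## 5 Discussion

The two analyses average the same diagrams in perpendicular directions. Only the $L^2$-curve yields a nontrivial guarantee for the other analysis, and the discrepancy between them measures heterogeneity of the scaled residuals.

Two questions remain open. First, Theorem 1 treats both sides of the $L^\infty$-curve and one side of the $L^2$-curve. Proposition 3 constrains the other side, but we have not characterized all four jointly.

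Second, our construction may produce outcome laws with atoms. Adding independent $N(0,\epsilon^2)$ noise to $R$ gives positive densities. By Cauchy–Schwarz, it moves $B_2(\delta)$ by at most $\epsilon\sqrt\delta$ and $B^\pm(\Gamma)$ by at most $\epsilon\sqrt{\delta_\Gamma}$. Every compatible pair is thus a locally uniform limit of pairs with positive densities. We do not claim exact attainment within that class.

# Appendices

## A Background: transforms and Lagrangians

### A.1 Proof of Lemma 1

(i) The map $F\mapsto\ell(u)=-\int_0^uQ_F$ is a bijection from $\mathcal M$ onto the continuous concave functions on $[0,1]$ that vanish at both ends. It turns convex order into pointwise order [Shaked and Shanthikumar, 2007, Theorem 3.A.5].

The mutually inverse transforms
$$K(v)=(1+v)\ell\{1/(1+v)\},\qquad \ell(u)=uK(1/u-1)$$
preserve concavity. The condition $\ell(0+)=0$ becomes $K(v)=o(v)$, and a nonnegative concave function on a half-line is nondecreasing. Also $K(\infty)=-Q_F(0+)$ and $K'(0+)=Q_F(1-)$.

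(ii) For $u\in(0,1]$ we have $\int_0^uQ_F\ge u\xi-\mathbb E(\xi-R)_+$, with equality at $u=F(\xi)$ [Rockafellar and Uryasev, 2000]. Taking $\xi=H_F(t)$ and $u=1/(1+v)$ gives the first formula in (2). The second follows by Fenchel duality.

For any $G$ in the stated class, $\inf_t\{G(t)+tv\}$ lies in the class of (i) and has conjugate $G$. This proves bijectivity.

(iii) Since $\mathbb ER=0$, we have $G_F(t)=\mathbb E\{R-H_F(t)\}_+$. Substitute $t=\mathbb E(\xi-R)_+$, so that $dt=F(\xi)d\xi$. With $R'$ an independent copy of $R$,
$$\int_0^\infty G_F=\mathbb E\int(R-\xi)_+1_{\{R'\le\xi\}}\,d\xi=\tfrac12\mathbb E(R-R')_+^2=\tfrac12\operatorname{Var}(F).\qquad\square$$

### A.2 Lagrangian values

All suprema over $L$ may be restricted to bounded $L$. Indeed, let
$$L_n=L\wedge n+\theta_n(X)(1-L)_+,$$
where $\theta_n\in[0,1]$ restores the conditional mean. Then $L_n$ lies between $1$ and $L$, so $f(L_n)\le f(L)$. Also $L_n\to L$, and the bias converges by dominated convergence.

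For $R\sim F$, define
$$J_f(F)=\sup\{-\mathbb E[LR]-\mathbb Ef(L):L\ge0,\ \mathbb EL=1\}.$$
Part (i) below is a version of the representation of Kusuoka [2001].

**Lemma 2.** (i) There are finitely supported probability measures $m_j$ on $[0,\infty)$ and constants $c_j$, not depending on $F$, such that
$$J_f(F)=\sup_{j\ge1}\Big\{\int K_F\,dm_j-c_j\Big\}.$$

(ii) For $s,\delta>0$,
$$\sup_{\delta'>0}\{B_f(\delta')-s\delta'\}=\tilde{\mathbb E}J_{sf}(F_X),\qquad B_f(\delta)=\inf_{s'>0}\{s'\delta+\tilde{\mathbb E}J_{s'f}(F_X)\}.$$

*Proof.* (i) The value $J_f(F)$ is the supremum of $-\int_0^1\Lambda Q_F-\int_0^1f(\Lambda)$ over bounded nonincreasing $\Lambda\ge0$ with integral one. One inequality is the Hardy–Littlewood rearrangement inequality. For the other, take $L=\mathbb E[\Lambda(U)\mid Q_F(U)]$ with $U$ uniform and apply Jensen's inequality.

Each such $\Lambda$ is a bounded almost-everywhere limit of functions
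$$\int(1+v)1_{\{u\le1/(1+v)\}}\,m(dv),$$
where $m$ has finitely many rational atoms with rational masses. Enumerate these measures, starting with the point mass at zero, and let $c_j$ be the corresponding values of $\int f(\Lambda)$.

(ii) Conditioning on $X$ gives "$\le$" in the first identity. For "$\ge$", choose for each $X$ the best of the first $N$ candidates in (i), and use monotone convergence. The second identity is Fenchel duality for the concave nondecreasing function $B_f$. $\square$

For powers, the Lagrangian is explicit. Let $k=1/(p-1)$ and suppose that $\mathbb ER_-^{k+1}<\infty$. Let $H_{k,F}$ be the inverse on $(0,\infty)$ of $\Pi_{k,F}(\xi)=\mathbb E(\xi-R)_+^k$. For $s=t^{1/k}$,
$$\frac sp-J_{sf_p}(F)=\frac1t\max_\xi\Big\{t\xi-\frac{\mathbb E(\xi-R)_+^{k+1}}{k+1}\Big\}=\frac1t\int_0^tH_{k,F}.\tag{6}$$
The first equality follows from Young's inequality, which is attained at $L=\{H_{k,F}(t)-R\}_+^k/t$. For the second, the maximum has derivative $H_{k,F}(t)$ in $t$ and tends to zero as $t\downarrow0$.

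## B Proofs of Propositions 1–3

*Proof of Proposition 1.* With $p=2$, equation (6) becomes
$$J_{tf_2}(F)=\frac1t\int_0^tG_F.\tag{7}$$
This is linear in $G_F$. By Lemma 2(ii), $B_2$ and $G_2$ determine each other, which proves the first claim.

By (1), the program with parameter $\lambda$ corresponds to $t=\kappa/\lambda$. Its solution $L=\{H_{F_X}(t)-R\}_+/t$ satisfies $L(R+tL)=LH_{F_X}(t)$. Taking expectations gives
$$G_2(t)=-\tilde{\mathbb E}[LR]-t\,\tilde{\mathbb E}(L-1)^2,$$
which is (4). $\square$

*Proof of Proposition 2.* The largest bias is $S(\bar\Gamma-1)$, where
$$S(v)=\sup\{\tilde{\mathbb E}K_{F_X}(V):V=V(X)\ge0,\ \tilde{\mathbb E}V\le v\}.$$
The function $S$ is concave and nondecreasing, and (2) gives $S(v)\le G_2(t)+tv$.

Let $V$ be the length of the row of $D_{F_X}$ at height $t$. It attains the maximum in (2), and it is integrable because $V\le2G_{F_X}(t/2)/t$. Hence $\sup_v\{S(v)-tv\}=G_2(t)$, so $S=K_2$ on $(0,\infty)$. The displayed formula follows from (2) and (4). $\square$

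*Proof of Proposition 3.* Let $\check F$ be the law of $-R$. For $a,b>0$, the inequalities $b<G_F(a)$ and $a<G_{\check F}(b)$ are equivalent. Both say that some $\xi$ has $\mathbb E(\xi-R)_+>a$ and $\mathbb E(R-\xi)_+>b$. Therefore
$$\int_0^tG_{\check F}=\int_0^\infty\{G_F(a)\wedge t\}\,da.$$
The right side is concave in $G_F$. Apply Jensen's inequality, (7) and Lemma 2(ii). $\square$

## C Proofs of Theorem 1 and Corollary 1

### C.1 Necessity

Averaging $K_{F_X}(v)\le G_{F_X}(t)+tv$ and minimizing over $t$ gives $K_\infty\le K_2$, which is (a). By monotone convergence, both $K_\infty(\infty)$ and $K_2(\infty)=G_2(0+)$ equal the mean area of $D_{F_X}$. This is (b).

### C.2 Sufficiency

Let $(F,\bar F)$ satisfy the conditions, and put $K=K_F$ and $M=K_{\bar F}$. Then $K\le M$ and $K(\infty)=M(\infty)$. Let $g(t)<\infty$ be the length of the row of $D_{\bar F}$ at height $t$. We move mass along rows until the column sums are correct.

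**Step 1: cuts.** Call $C:[0,\infty)\times(0,\infty)\to[0,\infty)$ *admissible* if:

- each $C(\cdot,t)$ is concave, nondecreasing, 1-Lipschitz and zero at the origin;
- $C(v',t)-C(v,t)$ is nonincreasing in $t$ whenever $v<v'$.

Admissibility is preserved by pointwise limits. It is also preserved when every $C(\cdot,t)$ is replaced by its chord on a common bounded interval, since the new increments are nonnegative combinations of old ones. This replacement can only decrease $C$.

Start from $C_0(v,t)=v\wedge g(t)$. It is admissible and satisfies $\int C_0(v,t)\,dt=M(v)$.

Suppose $C$ is admissible and $N=\int C(\cdot,t)\,dt$ satisfies $K\le N\le M$. For $x>0$, let $T_x$ be the line through $(x,K(x))$ with slope $K'(x+)$.

If this slope is zero, then $T_x=K(\infty)=M(\infty)\ge N$, and we do nothing. Otherwise $N-T_x$ is continuous, concave, nonpositive at zero and eventually negative. Thus $\{N>T_x\}$ is a bounded open interval, possibly empty, with $N=T_x$ at its endpoints. Replace $C$ by its chords on that interval.

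We call this operation the *cut at $x$*. It changes $N$ to $N\wedge T_x$, which is at least $K$ everywhere and equals $K$ at $x$.

Cut successively at all positive rationals. The decreasing limit $C$ is admissible. Dominated convergence at rational $v$, followed by monotonicity in $v$, gives
$$\int_0^\infty C(v,t)\,dt=K(v)\qquad\text{for all }v.\tag{8}$$

**Step 2: no mass escapes.** We arrange that
$$C(\infty,t)=g(t)\qquad\text{for almost every }t.\tag{9}$$
If $K(\infty)<\infty$, this is automatic. Indeed, $C(\infty,\cdot)\le g$, and both functions have the finite integral $K(\infty)=M(\infty)$.

If $K(\infty)=\infty$, we make some preliminary cuts. For every $u$,
$$T_x(0)\ge K(u)-uK'(x+),$$
so $T_x(0)\to\infty$ as $x\to\infty$. The bounded interval $\{M>T_x\}$ therefore avoids any given compact set once $x$ is large. Choose $x_j\uparrow\infty$ so that these intervals are disjoint and move to infinity, and cut at every $x_j$.

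The resulting $C_1(\cdot,t)$ interpolates $v\wedge g(t)$ linearly on disjoint bounded intervals. Hence, for each $t$, $C_1(v,t)=g(t)$ for all sufficiently large $v$.

Now run Step 1 from $C_1$. No later cut changes $C(x_j,\cdot)$, because $N(x_j)=K(x_j)\le T_x(x_j)$ for every $x$. Thus $C(x_j,t)=g(t)$ for large $j$, which proves (9).

**Step 3: the study.** The right derivative $\gamma=\partial_v^+C$ takes values in $[0,1]$ and is nonincreasing in both arguments. Each $D^u=\{\gamma>u\}$, $0<u<1$, is therefore a Young diagram.

Average over uniform $u$. By (8), the mean area of $D^u$ to the left of $v$ is $K(v)$. By (9), its mean area above $t$ is $\int_t^\infty g=G_{\bar F}(t)$.

These areas are monotone in $u$, so they are finite for every $u$. Hence $D^u$ is the diagram of a law $F^u\in\mathcal M$ that depends measurably on $u$.

Since $X$ is atomless, some function $U(X)$ is uniform under $\tilde{\mathbb P}$. Given $X$ and $Z=1$, set
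$$Y=\mu(X)+w(X)R/\kappa,\qquad R\sim F^{U(X)},$$
and set $Y=0$ for the controls. Lemma 1(iii) gives $\tilde{\mathbb E}[R^2]=\operatorname{Var}(\bar F)<\infty$. This study has $F_\infty=F$ and $F_2=\bar F$. $\square$

### C.3 Proof of Corollary 1

Part (i) follows from $K_\infty\le K_2$, equation (3), Proposition 1 and Lemma 2. Part (ii) follows from $\operatorname{Var}(F_2)=\tilde{\mathbb E}\int Q_{F_X}^2$ and $Q_{F_\infty}=\tilde{\mathbb E}Q_{F_X}$.

For (iii), take $R_0\sim F_\infty$. Let $R=R_0/\epsilon$ on a stratum of $\tilde{\mathbb P}$-probability $\epsilon$, and let $R=0$ elsewhere. The $L^\infty$-curve is unchanged, while
$$B_2(\delta)=B_2(\delta/\epsilon;F_\infty)\uparrow K_\infty(\infty)\qquad\text{as }\epsilon\downarrow0.$$
No bias can exceed this limit. For the second claim, apply Theorem 1 with $K_\infty(v)=K_2(\epsilon v)$. $\square$

Finally, suppose that $B_2(\delta_\Gamma;F_\infty)=B^-(\Gamma)$ for some $\Gamma>1$. The two-valued MSM weight $\Lambda$ on $(0,1)$ is then also optimal for the variance constraint. Since $\Lambda$ is bounded away from zero, stationarity under bounded perturbations makes $Q_{F_\infty}$ an affine function of $\Lambda$. So $F_\infty$ has at most two support points, as claimed in Section 2.3.

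## D Proof of Theorem 2

By Lemma 2(ii), comparing curves amounts to comparing Lagrangian values for all multiples $sf$. We absorb $s$ into $f$. Lemma 2(i) gives $\tilde{\mathbb E}J_f(F_X)\ge J_f(F_\infty)$, which proves (i).

### D.1 A formula in terms of $H$

For sufficiency in (ii) and (iii), we may assume that $R$ is bounded. To see this, intersect each diagram with $(0,n]^2$. The resulting laws, and their $L^2$ representative, are supported in $[-n^2,n]$. As $n\to\infty$, the diagrams and their mean row lengths increase to the original ones. By Lemma 2(i), both $\tilde{\mathbb E}J_f(F_X)$ and $J_f(F_2)$ are the increasing limits of their truncated versions.

Let $q=(f')^{-1}$, extended by $0$ to the left of the range of $f'$ and by $+\infty$ to its right. Then
$$f^*(z):=\sup_{l\ge0}\{lz-f(l)\}=-f(0)+\int_{-\infty}^zq.$$
For bounded $R$,
$$-J_f(F)=\sup_\xi\{\xi-\mathbb Ef^*(\xi-R)\}$$
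[Ben-Tal and Teboulle, 2007]. Indeed, the infimum of $\mathbb E[LR+f(L)]$ under $\mathbb EL=c$ is finite and convex in $c>0$. Take a subgradient $\xi$ at $c=1$ and minimize the Lagrangian pointwise.

Tonelli's theorem and the substitution $y=H_F(t)$ give
$$\mathbb Ef^*(\xi-R)+f(0)=\int q(\xi-y)F(y)\,dy=\int_0^\infty q\{\xi-H_F(t)\}\,dt.$$
Consequently $-J_f(F)-f(0)=V(H_F)$, where
$$V(H)=\sup_\xi\Psi(\xi,H),\qquad \Psi(\xi,H)=\xi-\int_0^\infty q\{\xi-H(t)\}\,dt.$$
By definition, $H_{F_2}=\tilde{\mathbb E}H_{F_X}$.

### D.2 Sufficiency

Suppose $f'''\le0$. Then the extended function $q$ is convex on $\mathbb R$, so $\Psi$ is jointly concave. For any finitely valued $\xi(X)$,
$$\tilde{\mathbb E}\Psi\{\xi(X),H_{F_X}\}\le V(H_{F_2}).$$
Enumerate the rationals, starting below the support of $R$, and let $\xi(X)$ be the best of the first $N$. Monotone convergence gives $\tilde{\mathbb E}V(H_{F_X})\le V(H_{F_2})$, which is the inequality in (iii).

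Suppose $f'''\ge0$. Then $z_0=f'(0+)$ is finite, and $q$ is zero up to $z_0$ and concave thereafter. To avoid the kink at $z_0$, write $\xi=z_0+H(r)$:
$$V(H)=\sup_{r>0}\Big[z_0+H(r)-\int_0^rq\{z_0+H(r)-H(t)\}\,dt\Big].$$
Values $\xi\le z_0+H(0+)$ can be omitted because $\Psi(\xi,H)=\xi$ there. Each bracket is convex in the increasing function $H$, since $q$ is evaluated only on $[z_0,\infty)$. Hence $\tilde{\mathbb E}V(H_{F_X})\ge V(H_{F_2})$, which is the inequality in (ii).

### D.3 Necessity

Suppose $f'''(l_0)\ne0$. Take a mean-one variable $L$ with a positive continuous density on a compact interval in $(0,\infty)$ that has $l_0$ in its interior. Put $\xi_0=\mathbb Ef'(L)$ and $R=\xi_0-f'(L)$, and let $H$ correspond to the law of $R$. Since $\mathbb Eq(\xi_0-R)=1$, the point $\xi_0$ maximizes $\Psi(\cdot,H)$.

Define $t_0$ by $H(t_0)=\xi_0-f'(l_0)$. Near $t_0$, the function $H$ is $C^2$ with $H''<0$. Take linearly independent smooth functions $\eta_1,\eta_2$ supported close to $t_0$, and set
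$$\eta=\epsilon(\eta_1\cos\theta+\eta_2\sin\theta).$$
For small $\epsilon$, Lemma 1(ii) shows that $H\pm\eta$ correspond to laws in $\mathcal M$ with the same support as $R$. Giving these two laws equal weight produces a study with $H_{F_2}=H$.

Let $R_\pm$ have these laws. The maximizers $\xi_\pm(\theta)$ of $\Psi(\cdot,H\pm\eta)$ are the unique roots of $\mathbb Eq(\xi-R_\pm)=1$. They are continuous in $\theta$ and tend uniformly to $\xi_0$ as $\epsilon\to0$. Their difference changes sign under $\theta\mapsto\theta+\pi$, so we can fix $\theta$ with $\xi_+=\xi_-$.

If $f'''(l_0)<0$, then $q$ is strictly convex near $f'(l_0)$, and
$$\tfrac12\sum_\pm V(H\pm\eta)=\tfrac12\sum_\pm\Psi(\xi_+,H\pm\eta)<\Psi(\xi_+,H)\le V(H).$$
So the inequality in (ii) fails. If $f'''(l_0)>0$, then $q$ is strictly concave there, and
$$\tfrac12\sum_\pm V(H\pm\eta)\ge\tfrac12\sum_\pm\Psi(\xi_0,H\pm\eta)>\Psi(\xi_0,H)=V(H).$$
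So the inequality in (iii) fails. $\square$

## E Proof of Theorem 3

The case $p=2$ is Proposition 1. Let $k=1/(p-1)$ and $\bar H=\tilde{\mathbb E}H_{k,F_X}$. By the duality of $L^p$ and $L^{k+1}$, a law with a finite $L^p$-curve has $\mathbb ER_-^{k+1}<\infty$. By (6) and Lemma 2, a law $F\in\mathcal M$ therefore represents a study with a finite curve exactly when $H_{k,F}=\bar H$.

### E.1 Existence for $p>2$

Here $0<k<1$. Since $f_p(l)\ge c(l-1)^2$ for some $c>0$,
$$0\le\tilde{\mathbb E}J_{sf_p}(F_X)\le\tilde{\mathbb E}[R^2]/(4cs).$$
By (6) and monotonicity, $\bar H$ is finite, continuous and strictly increasing, and
$$\frac1t\int_0^t\bar H=\frac{t^{1/k}}p+o(1)\qquad(t\to\infty).\tag{10}$$

**Step 1: finitely many smooth laws.** For a smooth increasing diffeomorphism $H:(0,\infty)\to\mathbb R$, define
$$A_H(t)=\int_0^t\{H(t)-H(r)\}^{-k}\,dr,\qquad F\{H(t)\}=A_H(t)/c_k,$$
where $c_k=k\int_0^1x^{k-1}(1-x)^{-k}\,dx$. Fubini's theorem gives Abel's inversion formula
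$$H^{-1}(\xi)=k\int_{-\infty}^\xi(\xi-y)^{k-1}F(y)\,dy.\tag{11}$$
It also shows that $F$ is the distribution function of $m$ whenever $H=H_{k,m}$.

Fix $t$ and put
$$\Delta_H(r)=\{H(t)-H(t-r)\}/H'(t)=r+O(r^2).$$
Split the integral defining $A_H$ at $t-a$ and differentiate in $t$. The part next to $t$ contributes $O(a^{1-k})$, and $\Delta_H(a)^{-k}=a^{-k}+O(a^{1-k})$. Thus
$$H'(t)^kA_H'(t)=\lim_{a\downarrow0}\Big\{a^{-k}-k\int_a^t\Delta_H(r)^{-k-1}\,dr\Big\}.\tag{12}$$

Now let $H=\sum_ia_iH_i$ be a finite convex combination, where $H_i=H_{k,m_i}$ and each $m_i$ is a finite-variance law convolved with a Gaussian. Each $H_i$ is a smooth diffeomorphism with $A_{H_i}'\ge0$.

The function $\Delta_H$ is a convex combination of the $\Delta_{H_i}$, with weights $a_iH_i'(t)/H'(t)$. The expression in braces in (12) is concave in $\Delta_H$. Hence $A_H'\ge0$, so $F$ is nondecreasing.

Finiteness of (11) gives $F(-\infty)=0$, and $H(t)\sim t^{1/k}$ gives $F(\infty)=1$. Thus $H=H_{k,m}$ for a probability measure $m$.

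**Step 2: a general study.** By the strong law of large numbers, there are finite averages of the $H_{k,F_x}$ that converge pointwise to $\bar H$ and whose integrals over $(0,1)$ converge. Sufficiently small Gaussian smoothing preserves both properties. Step 1 then gives probability measures $m_n$ with $H_{k,m_n}\to\bar H$ and
$$\sup_n\int r_-^{k+1}\,m_n(dr)=(k+1)\sup_n\int_0^\infty(H_{k,m_n})_-<\infty.$$
Take a vague subsequential limit $m$. The moment bound gives $\int r_-^{k+1}\,dm<\infty$. By uniform integrability, it also gives $\Pi_{k,m_n}\to\Pi_{k,m}$. Hence $H_{k,m}=\bar H$.

It remains to show that $m\in\mathcal M$. We have $\bar H(t)\sim\{t/m(\mathbb R)\}^{1/k}$, so (10) forces $m(\mathbb R)=1$. For $R\sim m$ and $s=t^{1/k}$, substitute $\xi=s+\zeta$ in the second equality of (6):
$$\frac1t\int_0^t\bar H-\frac sp=\sup_\zeta\big[\zeta-s\,\mathbb Ef_p^*\{(\zeta-R)/s\}\big].$$
As $s\uparrow\infty$, $sf_p^*(z/s)\downarrow z$. The right side therefore increases to $\mathbb ER\in(-\infty,\infty]$. By (10), $\mathbb ER=0$.

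### E.2 Failure for $p<2$

Here $k>1$. Take two equally likely strata, one with $R=0$ and the other with $R=\pm1$ equally likely. Write the threshold of the second stratum as $2x-1$, and put
$$u^k=x^k+(x-1)_+^k=2^{1-k}t.$$
The threshold of the first stratum is $t^{1/k}$, a multiple of $u$. So $\bar H$ is an increasing affine function of $y=(1-\theta)x+\theta u$ for a fixed $\theta\in(0,1)$.

If a representative existed, there would be a finite positive measure $m$ on $[0,\infty)$ with
$$u^k=\int(y-r)_+^k\,m(dr).$$
For $y\le1$ we have $u=y$. This forces $m$ to have mass one at zero and no mass in $(0,1)$. Consequently
$$\frac{u^k-y^k}{(y-1)^k}=\int_{[1,\infty)}\Big(1-\frac{r-1}{y-1}\Big)_+^k\,m(dr)$$
is nondecreasing for $y>1$.

Let $x=1+\epsilon$ with $\epsilon\downarrow0$. Then $u^k-x^k=\epsilon^k$ and $u-x=\epsilon^k\{1+O(\epsilon)\}/k$. It follows that
$$u^k-y^k=(1-\theta)\epsilon^k+O(\epsilon^{2k}),\qquad (y-1)^k=\epsilon^k\{1+\theta\epsilon^{k-1}+o(\epsilon^{k-1})\}.$$
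Their ratio is $(1-\theta)\{1-\theta\epsilon^{k-1}+o(\epsilon^{k-1})\}$. For small $\epsilon$ this is strictly below its limit as $y\downarrow1$, which contradicts monotonicity. $\square$
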